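\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cH}{\mathcal H}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\eps}{\varepsilon}

\title{Learning Gaussian Hierarchical Targets of Any Depth\\ with Layer-Wise Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian hierarchical targets compress their input through latent levels of dimensions $d\to d^{\eps_1}\to d^{\eps_2}\to\cdots\to r$. Dandi, Pesce, Zdeborov\'a and Krzakala proved that a three-layer network learns the shortest such chain, $d\to d^{\eps_1}\to1$, from about $d^{1+\eps_1}+d^{k\eps_1}$ samples, where $k$ is the degree of the target's polynomial. We prove an end-to-end theorem for every fixed depth and every fixed number $r$ of indices, under non-degeneracy conditions on the first Hermite coefficients. The directions, the tree, the weights and the polynomials are all unknown. A network trained layer by layer, with gradient steps and pruning, recovers every latent level, and its sample exponent does not grow with the depth. For generic polynomials of any degree it needs about $d^{1+\eps_1}+d^{3\eps_1}$ samples. With noisy labels this exponent is optimal among all estimators when $\eps_1\le1/2$. We also show that, for correlational algorithms, the condition we place on the inner levels cannot be dropped.
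\end{abstract}

A common explanation for the success of deep networks is that each layer hands a problem of smaller dimension to the next. Dandi, Pesce, Zdeborov\'a and Krzakala \cite{DPZK} built a model in which this explanation can be tested: the single- and multi-index Gaussian hierarchical targets, SIGHT and MIGHT. Their main theorem confirms it for one non-linear feature, formed with equal weights directly from the linear features. For deeper targets they analyze the last non-linear feature only, and assume that the level below it is given exactly. This leaves open the question for which the model was designed:
\begin{center}\textit{Can a network that starts from the raw input learn all the levels of a deep hierarchical target?}\end{center}
Their parameter count predicts that a second non-linear level raises the cost from $d^{k\eps_1}$ to $d^{k\eps_1+\eps_2}$ samples. This suggests a second question:
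\begin{center}\textit{How many samples does each further level cost?}\end{center}
We answer the first question positively, for an explicit layer-wise schedule. For the second, we show that once the first layer has specialized, every further level can be learned from no more samples than were needed to find the relevant subspace.

\section{Hierarchical Targets and Main Results}

\subsection{Deep Gaussian Hierarchical Targets}
Fix integers $L\ge2$, $r\ge1$, $k\ge2$ and exponents $1>\eps_1>\dots>\eps_{L-1}>\eps_L=0$. A target is a forest with levels $V_1,\dots,V_L$. Level $\ell$ has $m_\ell\asymp d^{\eps_\ell}$ nodes, with $m_L=r$. Each node $\pi\in V_{\ell+1}$ has a set $\ch(\pi)\subset V_\ell$ of $b_\ell=m_\ell/m_{\ell+1}$ children. We write $m=m_1$.

The input is $x\sim N(0,I_d)$. A leaf $i\in V_1$ carries $h_i=z_i$, where $z=W^\star x$ and $W^\star\in\R^{m\times d}$ has orthonormal rows. The other features and the target are
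\begin{equation}\label{eq:target}
u_v=P_v(h_v),\qquad h_\pi=\sum_{v\in\ch(\pi)}\alpha_vu_v,\qquad f^\star(x)=g^\star(\mathbf h_L),\qquad \mathbf h_L=(h_\pi)_{\pi\in V_L}.
\end{equation}
Here $\alpha_v=a_v/\sqrt{b_\ell}$ for $v\in V_\ell$, and $P_v=\sum_{j=0}^kc_{v,j}\He_j$ in the orthonormal Hermite basis. Standardization is part of the definition: $\E u_v=0$, $\E u_v^2=1$ and $\sum_{v\in\ch(\pi)}\alpha_v^2=1$. Thus the features of a level are independent, centered and of unit variance. The label is $y=f^\star(x)+\sigma Z$ with independent $Z\sim N(0,1)$ and a fixed $\sigma\ge0$.

The case $L=2$ is SIGHT if $r=1$ and MIGHT if $r>1$. The case $L\ge3$ is the deep MIGHT of \cite{DPZK}.

\subsection{Learning Model}
The network has $L$ hidden layers. For $\ell<L$, layer $\ell$ has $m_\ell$ pre-activations $\hat h_v$, those of the first layer being $\hat Wx$. Each pre-activation emits $k$ channels $\psi_v=(\psi_{v,1},\dots,\psi_{v,k})$. These are the orthonormal polynomials of degrees $1,\dots,k$ for the law of $\hat h_v$, with positive leading coefficients, evaluated at $\hat h_v$. This normalization uses no labels. The pre-activations of the next layer are linear in the channels. The last hidden layer applies $\lceil\log d\rceil$ ReLU units to $r$ linear combinations $\hat{\mathbf h}_L$ of the channels below it, and the readout is linear.

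Every polynomial of degree at most $k$ is a combination of $t^k,(t+1)^k,\dots,(t+k)^k$. So the trained network is an ordinary multi-layer perceptron, with activation $t^k$ and width $(k+1)m_\ell$ in layer $\ell<L$. For $L=2$ it is a three-layer network.

\subsection{Main Results in a Nutshell}
Let $q\ge3$ be a degree at which the leaf polynomials have a non-zero Hermite coefficient. Generically $q=3$, whatever the value of $k\ge3$. Sample sizes below omit a factor $d^\delta$, with $\delta>0$ arbitrarily small.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Every depth and several indices.} Theorem~\ref{thm:main} recovers all $L$ levels and fits $f^\star$ from $d^{1+\eps_1}+d^{\max(3,q-1)\eps_1}$ samples. If the leaf polynomials are purely quadratic, the bound is $d^{1+\eps_1}+d^{2\eps_1+\eps_2}$. The latter is the rate predicted in \cite{DPZK}. In the former, the second exponent is smaller than the predicted $k\eps_1+\eps_2$.
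\item \textbf{The three-layer case.} For $L=2$ and $r=1$ our exponent never exceeds that of \cite[Theorem~1]{DPZK}, and its second term is smaller for every $k\ge4$. We also remove two hypotheses of that theorem: equal weights, and the vanishing of the Hermite coefficients of $g^\star$ of degrees $2,\dots,k$.
\item \textbf{Limits.} With noisy labels, every estimator needs $\Omega(d^{1+\eps_1})$ samples (Proposition~\ref{prop:fano}). If the inner polynomials have no linear Hermite term, the predicted thresholds can fail for all correlational algorithms (Proposition~\ref{prop:csq}).
\end{itemize}
For example, take generic polynomials of degree $6$, with $\eps_1=1/2$. In \cite{DPZK}, the bound $d^3$ is proved for $L=2$, and $d^{3.25}$ is predicted for $L=3$ with $\eps_2=1/4$. We prove $d^{1.5}$ for every $L$.

\subsection{Related Works}
\paragraph{Three-layer networks ---} The closest work is \cite{DPZK}, from which we take the model and the principle of layer-wise training on the correlation loss. It builds on \cite{NDL,WNL,FWNL}, where non-linear features are learned on top of a frozen first layer. The observation that a function of a long sum is nearly multilinear in the summands is used in \cite{WNL,DPZK}; Lemma~\ref{lem:expand} is a version for trees. Spectral methods for a related model with two levels of dense polynomial features are studied in \cite{TDPK,WTDKL}, and their link with training in \cite{LoFi}.

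\paragraph{Deeper hierarchies ---} Guarantees at arbitrary depth exist for random hierarchy models \cite{RDKL}, label hierarchies \cite{Dan} and Boolean staircases \cite{RWL}. The last of these also alternates training with pruning. The nearest Gaussian model is the multiscale single-index model \cite{OS,Bru,DB}, in which the tree is known, the leaves are the input coordinates and the weights are shared. There, Bruna \cite{Bru} analyzes simultaneous SGD on all layers from a favorable initialization. Like us, \cite{OS,Bru} require a non-zero linear Hermite coefficient and use the asymptotic independence of the features along a path. In our setting the tree and the leaves are hidden, and the first layer receives no leading-order linear signal. Finding the connections of a layer from pairwise correlations goes back at least to \cite{ABGM}.

\paragraph{Multi-index models ---} Sums of many ridge functions are learned in \cite{Oko,RL}. We follow Ren and Lee \cite{RL} in using the second Hermite component to find the subspace and a higher one to find the directions.

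\paragraph{Random contractions ---} Contracting a tensor at random is a standard way to obtain nearly commuting matrices \cite{KCL,MSS,HK}. Our specialization step is modeled on the collapse of a quantum state under repeated weak measurements \cite{BB}. We prove the perturbation bound that we need. Our analysis of subspace iteration is that of \cite{HMT}.

\section{Heuristic argument underlying the main results}
This section is motivation only. Suppose that level $\ell$ is known, and expand $f^\star$ in the independent variables $u_v$, $v\in V_\ell$. Each $u_v$ has a coefficient of order $m_\ell^{-1/2}$. If the ancestors of $v$ and $v'$ first meet at level $j$, then $u_vu_{v'}$ has a coefficient of order $\sqrt{m_j}/m_\ell$.

Now start a neuron with quadratic activation on the single input $v$. One gradient step gives it these pair coefficients as weights. Each ancestor of $v$ contributes the same order of total squared weight, so the neuron mixes all the levels. However, the individual weights on the siblings of $v$ are polynomially larger than the others. A threshold keeps only these, and they are proportional to $\alpha_{v'}$. The neuron has therefore moved from $v$ to the parent of $v$. This costs about $m_\ell^2$ samples, which is less than $dm$.

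Two difficulties remain. The first layer must find individual directions, since the argument fails in a rotated basis of their span. Moreover, each level sums polynomially many imperfect features, so that small errors could add up coherently. We prevent this by keeping the learned features of every layer \emph{exactly} independent. The first layer is orthonormal, and the neurons of each intermediate layer have disjoint inputs. The error of a sum is then controlled by the average error of its terms (Lemma~\ref{lem:replace}).

\section{Main Theoretical Results}
The parameters of the target may depend on $d$, subject to the following conditions with a fixed constant $K$.

\begin{assumption}[Weights and leaves]\label{as:leaf}
All nodes below level $L$ satisfy $1/K\le|a_v|\le K$ and $|c_{v,j}|\le K$. All leaves satisfy $c_{i,1}=0$ and $|c_{i,2}|\ge1/K$. In addition, one of the following holds:
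\begin{itemize}[noitemsep]
\item[\rm(N)] for some $3\le q\le k$, all leaves satisfy $|c_{i,q}|\ge1/K$;
\item[\rm(Q)] all leaves have $P_i=\He_2$. In this case we set $q=4$.
\end{itemize}
\end{assumption}
\begin{assumption}[Inner levels]\label{as:inner}
For $2\le\ell\le L-1$ and $v\in V_\ell$, we have $|c_{v,1}|\ge1/K$ and $|c_{v,2}|\ge1/K$.
\end{assumption}
\begin{assumption}[Link]\label{as:link}
The link $g^\star$ is $C^3$, with derivatives of orders $0$ to $3$ bounded by $K(1+\|t\|)^K$. Let $\mu^\star=\E\nabla g^\star$ and $H^\star=\E\nabla^2g^\star$ under $N(0,I_r)$. Then $|\mu^\star_j|\ge1/K$ for all $j$, and the smallest singular value of the $r\times(r+1)$ matrix $[\mu^\star\ H^\star]$ is at least $1/K$.
\end{assumption}
Every fixed leaf polynomial of information exponent two falls under (N) or (Q), after normalization. Assumption~\ref{as:inner} is empty for $L=2$. For $r=1$ and a fixed smooth link, Assumption~\ref{as:link} asks only that $\E[Zg^\star(Z)]\ne0$. Apart from the regularity of $g^\star$, the targets of \cite[Theorem~1]{DPZK} are therefore included.

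We now describe the training. The learner knows $k$, $q$, the widths $m_\ell$, and which of (N) and (Q) holds. Each stage uses a fresh batch of $n$ samples, with empirical mean $\hat\E$, except that Stage~3 reuses the batch of Stage~2. Hidden layers are trained through temporary heads $\phi$ with the correlation loss $\mathcal L=-\hat\E[y\phi(x)]$. Put $T=\lceil\log^{10}d\rceil$. Let $\cH_j$ be the Hermite tensor of order $j$, normalized by $\E[\phi\cH_j]=\E\nabla^j\phi$.

Three stages use the same routine $\Alt(\Phi,p)$, in which $\Phi(x)$ is a matrix of features and the head is $\sum_{j\le p}\beta_j^\top\Phi(x)\theta_j$. Starting from standard Gaussian $\theta_j$, it repeats the following $T$ times: set $\beta_j\leftarrow-\nabla_{\beta_j}\mathcal L$, set $\theta_j\leftarrow-\nabla_{\theta_j}\mathcal L$, and orthonormalize the $\theta_j$, completing them if they are dependent. It returns the matrix with rows $\theta_j$. If $p$ is at least the dimension of $\theta_j$, it returns the identity.

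\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Subspace.} Let $Q=\Alt(xx^\top-I,m)$ and $\tilde x=Qx\in\R^m$.
\item \textbf{Gates.} A gate is an element $\gamma=(\gamma_0,\gamma_1)$ of $\mathcal G=\R\oplus(\R^m)^{\otimes(q-2)}$. Define the symmetric $m\times m$ matrix
\[\Phi(x)\gamma=\gamma_0\cH_2(\tilde x)+\cH_q(\tilde x)(\gamma_1,\cdot,\cdot).\]
Let $R=m$ in case (N) and $R=m_2$ in case (Q). Let $\Pi$ project $\mathcal G$ onto the row space of $\Alt(\Phi,2R)$. For $q=3$ this is simply $\Pi=I$.
\item \textbf{Specialization.} Train $m\lceil\log^2d\rceil$ neurons $w$ independently, each started uniformly on the unit sphere of $\R^m$, for $T$ steps. At each step draw a standard Gaussian $\xi\in\mathcal G$ and use the head $\frac12w^\top(\Phi(x)\gamma)w$ with $\gamma=\sqrt m\,\Pi\xi$. Its negative gradient is $Mw$, where $M=\hat\E[y\Phi(x)\gamma]$. The preconditioned steps for the two signs of the head are
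\[w^\pm=(2I+2M^2)^{-1/2}(w\pm Mw),\qquad\|w^+\|^2+\|w^-\|^2=1.\]
Move to $w^\pm/\|w^\pm\|$ with probability $\|w^\pm\|^2$. After training, select $m$ neurons one at a time, each farthest from the span of those already selected. Let $X$ have these neurons as rows, let $U$ be its orthogonal polar factor, and set $\hat W=UQ$.
\item \textbf{Inner layers}, for $\ell=1,\dots,L-2$, each with its own batch. Let $\psi$ collect the channels of layer $\ell$. For each neuron $v$ of that layer, start a candidate $\theta$ at the coordinate vector of the channel $\psi_{v,2}$. Take one gradient step of size one with the head $\frac12\langle\theta,\psi\rangle^2$. Delete block $v$ and soft-threshold the other blocks:
\[\theta^v_{v'}=\mathsf S\big(\hat\E[y\,\psi_{v,2}\psi_{v'}]\big)\quad(v'\ne v),\qquad \mathsf S(t)=\Big(1-\frac{\tau_\ell}{\|t\|}\Big)_+t,\qquad\tau_\ell=\frac{\sqrt{m_{\ell+1}}}{m_\ell\log d}.\]
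Then prune. Normalize the non-zero candidates and scan all candidates in random order. Keep a non-zero candidate if its inner products with those already kept are at most $0.9$ in absolute value. Stop when $m_{\ell+1}$ are kept, and pad with zero rows if there are fewer. Assign $b_\ell$ input blocks to each row, disjointly, so as to retain the largest total squared weight, and delete the other weights. Normalize each row, replacing a zero row by any unit vector on its blocks. These rows are the weights of layer $\ell+1$.
\item \textbf{Indices.} Let $\psi$ collect the channels of layer $L-1$. Let $\Phi'(x)$ be the row $\psi^\top$ stacked on the matrix $\psi\psi^\top$ with its diagonal $k\times k$ blocks set to zero. Put $\hat{\mathbf h}_L=\Alt(\Phi',r)\,\psi$.
\item \textbf{Readout.} Take $p=\lceil\log d\rceil$ ReLU units on $\hat{\mathbf h}_L$ with standard Gaussian weights and biases. Train the readout by one pass of averaged projected SGD on the square loss, in the ball of radius $p$, with step size $n^{-1/2}$. Call the result $\hat f$.
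\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:leaf}--\ref{as:link} hold. Fix $\delta\in(0,1)$ and let $n=\lceil d^{\kappa+\delta}\rceil$, where
\[\kappa=\begin{cases}\max\{1+\eps_1,\ \max(3,q-1)\,\eps_1\}&\text{in case \rm(N)},\\ \max\{1+\eps_1,\ 2\eps_1+\eps_2\}&\text{in case \rm(Q)}.\end{cases}\]
The procedure uses $(L+2)n$ samples. With probability $1-o(1)$ as $d\to\infty$, the following hold, where $\|\cdot\|_2$ is the norm of $L^2(N(0,I_d))$.
\begin{enumerate}[label=\rm(\roman*),noitemsep]
\item $\|W^\star(I-\hat W^\top\hat W)\|_F^2=o(m)$. In case {\rm(N)}, $\|\hat W-W^\star\|_F^2=o(m)$ up to a signed permutation of the rows.
\item For $2\le\ell\le L-1$, up to a signed permutation of the neurons, $\frac1{m_\ell}\sum_{v\in V_\ell}\|\hat h_v-h_v\|_2^2=o(1)$.
\item $\|\hat{\mathbf h}_L-O\,\mathbf h_L\|_2=o(1)$ for some orthogonal $r\times r$ matrix $O$.
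\item $\|\hat f-f^\star\|_2=o(1)$.
\end{enumerate}
\end{theorem}
The procedure takes $d^{O(q)}$ arithmetic operations, with an exponent that does not depend on $L$, $r$ or $k$. Indeed, the assignment in Stage~4 is a bipartite matching problem. The moments that define the channels can be computed recursively, because the inputs of each neuron are independent.

\paragraph{Proof sketch ---} The full proof is in Appendix~\ref{app:main}. At every level, $f^\star$ is close to a multilinear polynomial whose low-order coefficients we compute. At the leaves this shows that the matrices $M$ of Stage~3 are nearly diagonal in the basis of $W^\star$. The randomized step is an isometry when both signs are counted, so its errors grow at most linearly with the number of steps, while the neuron concentrates on one direction exponentially fast. In case (Q) the directions need not be identifiable, and the neuron concentrates on a group of interchangeable ones. An induction then carries the average feature error from each level to the next.

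\paragraph{Scope ---} As in \cite{DPZK}, the theorem concerns a controlled schedule. Ours differs from theirs, since it uses temporary polynomial heads and pruning. We make no claim about joint training by plain SGD, or about the optimality of the second term in $\kappa$.

\section{Limits of Efficient Hierarchical Learning}
The first term in $\kappa$ is necessary.

\begin{proposition}\label{prop:fano}
Let $\sigma>0$. Fix and reveal all parameters of a target satisfying Assumptions~\ref{as:leaf}--\ref{as:link}, except $W^\star$, which is uniformly random. There is $c>0$ such that, for large $d$, any estimator with $\Pr(\|\hat f-f^\star\|_2^2\le c)\ge1/2$ uses at least $c\,d^{1+\eps_1}$ samples.
\end{proposition}
The exponent in Theorem~\ref{thm:main} is therefore optimal at every depth whenever $\kappa=1+\eps_1$. This includes $q\le4$ with $\eps_1\le1/2$.

Next we consider the condition $c_{v,1}\ne0$ in Assumption~\ref{as:inner}. A \emph{correlational query} of tolerance $\tau$ submits $\phi$ with $\|\phi\|_2\le1$ and receives $\E[y\phi(x)]$ up to an arbitrary error of size at most $\tau$.

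\begin{proposition}\label{prop:csq}
There is a fixed even leaf polynomial with the following property. Take $L=3$, $r=1$, $g^\star(t)=t$, all $a_v=1$, and $P_\pi(t)$ proportional to $t^2-1$ for $\pi\in V_2$. All our assumptions hold, except that $c_{\pi,1}=0$. For some constant $C$, every algorithm making $d^{O(1)}$ correlational queries of tolerance $Cd^{\eps_1-1}$ has $\|\hat f-f^\star\|_2^2>1/2$ with probability $1-o(1)$, for some $W^\star$ and some valid answers.
\end{proposition}
Under the customary correspondence $n\approx\tau^{-2}$, this is a barrier at $d^{2-2\eps_1}$ samples. For small $\eps_1$ it exceeds both $d^{1+\eps_1}$ and $d^{k\eps_1+\eps_2}$. This agrees with the conjecture of \cite{DPZK} that every level must keep a low-degree correlation with the label.

\paragraph{Conclusion ---} The successive reduction of dimension proposed in \cite{DPZK} can be carried out from the input to the output, at any fixed depth, and the first layer alone determines the sample exponent of our procedure. It remains open whether joint training achieves the same, and what the optimal exponent is when $\eps_1$ is close to one.

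\begin{thebibliography}{99}\small
\bibitem{ABGM} S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.
\bibitem{BB} M. Bauer, D. Bernard. Convergence of repeated quantum nondemolition measurements and wave-function collapse. Phys. Rev. A 84, 2011.
\bibitem{Bru} J. Bruna. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347.
\bibitem{DB} G. Dai, J. Bruna. The multiscale single-index model: an MSE analysis of online SGD dynamics. arXiv:2611.09682.
\bibitem{DLS} A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem{DPZK} Y. Dandi, L. Pesce, L. Zdeborov\'a, F. Krzakala. The computational advantage of depth: learning high-dimensional hierarchical functions with gradient descent. arXiv:2502.13961.
\bibitem{LoFi} Y. Dandi, M. Vilucchio, L. Arnaboldi, H. Tabanelli, F. Krzakala. Deep learning as neural low-degree filtering. arXiv:2605.13612.
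\bibitem{Dan} A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.
\bibitem{FWNL} H. Fu, Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv:2411.17201.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review 53, 2011.
\bibitem{HK} H. He, D. Kressner. Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.
\bibitem{KCL} V. Kuleshov, A. Chaganty, P. Liang. Tensor factorization via matrix factorization. arXiv:1501.07320.
\bibitem{MSS} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
\bibitem{Mec} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 2009.
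\bibitem{NDL} E. Nichani, A. Damian, J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. arXiv:2305.06986.
\bibitem{Oko} K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features. arXiv:2406.11828.
\bibitem{OS} S. Oymak, M. Soltanolkotabi. Learning a deep convolutional neural network via tensor decomposition. Information and Inference 10, 2021.
\bibitem{RDKL} Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
\bibitem{RL} Y. Ren, J. D. Lee. Learning orthogonal multi-index models: a fine-grained information exponent analysis. arXiv:2410.09678.
\bibitem{RWL} Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
\bibitem{TDPK} H. Tabanelli, Y. Dandi, L. Pesce, F. Krzakala. Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.
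\bibitem{Tr12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{Tr16} J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
\bibitem{WNL} Z. Wang, E. Nichani, J. D. Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774.
\bibitem{WTDKL} A. Wortsman-Zurich, H. Tabanelli, Y. Dandi, F. Krzakala, B. Loureiro. Scaling laws from sequential feature recovery: a solvable hierarchical model. arXiv:2605.14567.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}
Constants depend only on the fixed parameters, and all estimates are uniform over admissible targets. For random quantities, $o(1)$ means convergence to zero in probability. A quantity is \emph{negligible} if, for some $c>0$, it is at most $d^{-c}$ with probability $1-o(1)$. Each stage is analyzed conditionally on the earlier ones. For matrices, $\|\cdot\|$ is the operator norm and $\sigma_j$ is the $j$-th largest singular value.

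By Gaussian hypercontractivity, $\|\phi\|_s\lesssim\|\phi\|_2$ for polynomials $\phi$ of bounded degree and every fixed $s$. All features of the target and all channels of the network therefore have bounded moments, and so does $y$. By H\"older's inequality, two features or pre-activations $h,h'$ of unit norm satisfy
\begin{equation}\label{eq:lip}\|P_v(h)-P_v(h')\|_2\lesssim\|h-h'\|_2.\end{equation}
We also use Bessel's inequality $\|\E[\phi\cH_j]\|_F\le\sqrt{j!}\,\|\phi\|_2$.

The sign of any $h_v$ below level $L$ can be reversed by negating its incoming weights and replacing $P_v(t)$ by $P_v(-t)$. This preserves $f^\star$ and the assumptions. We do it freely to match signs.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\tilde x\sim N(0,I_p)$, $p\le d$, be a linear function of $x$. Flatten $\cH_j(\tilde x)$ to a $p^a\times p^{j-a}$ matrix and put $D=p^{\max(a,j-a)}$. If $R\ge1$ and $n\gtrsim RDd^\delta$, then $\sqrt R\,\|(\hat\E-\E)[y\cH_j(\tilde x)]\|$ is negligible.
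\end{lemma}
\begin{proof}
For independent centered matrices $Y_i$ of dimensions $d^{O(1)}$, \cite[Theorem~I]{Tr16} gives
\[\Big(\E\big\|\textstyle\sum_iY_i\big\|^2\Big)^{1/2}\lesssim\sqrt{V\log d}+\log d\,\big(\E\max_i\|Y_i\|^2\big)^{1/2},\]
where $V=\max(\|\sum_i\E Y_iY_i^\top\|,\|\sum_i\E Y_i^\top Y_i\|)$. For a unit tensor $B$, hypercontractivity gives $\E[y^2\langle B,\cH_j\rangle^2]\lesssim1$. Summing over rows or columns gives $V\lesssim D/n$. The $L^s$ norm of $\|y\cH_j\|_F$ is $O(p^{j/2})=O(D)$, so the last factor is $O(n^{1/s}D/n)$ for every fixed $s\ge2$. Choose $s$ with $n^{1/s}\le d^{\delta/2}$ and apply Markov's inequality.
\end{proof}

\begin{lemma}[Alternating steps]\label{lem:alt}
Let $A=\hat\E[y\Phi]$ have dimensions $d^{O(1)}$, and let $\Pi$ project onto the row space of $\Alt(\Phi,p)$. With probability $1-o(1)$, $\|A(I-\Pi)\|\le2\sigma_{p+1}(A)$. On this event, if $p=2R$ and $A=A_0+A_1+A_2$ with $\operatorname{rank}A_0\le R$, then
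\[\|A\Pi-A_0\|_F\le5\big(\sqrt R\,\|A_1\|+\|A_2\|_F\big).\]
\end{lemma}
\begin{proof}
The first claim is trivial if $\Pi=I$. Otherwise, the range of $\Pi$ contains that of $B\Omega$, where $B=(A^\top A)^T$ and $\Omega$ is the Gaussian initialization. In an eigenbasis of $B$, split $\Omega$ into its top $p\times p$ block $\Omega_1$ and the rest $\Omega_2$. From $(I-\Pi)B\Omega=0$ we get $\|(I-\Pi)B\|\le\sigma_{p+1}(A)^{2T}(1+\|\Omega_2\Omega_1^{-1}\|)$. The last factor is $d^{O(1)}$ with probability $1-o(1)$. For a unit vector $\xi\in\ker\Pi$, Jensen's inequality gives $\|A\xi\|^{2T}\le\xi^\top B\xi\le\|(I-\Pi)B\|$. Taking roots proves the first claim.

Put $\eta=\sqrt R\|A_1\|+\|A_2\|_F$. Weyl's inequality gives $\sigma_{2R+1}(A)\le\eta/\sqrt R$. Write $A\Pi-A_0=(A_1+A_2)\Pi-A_0(I-\Pi)$. The first term has Frobenius norm at most $\sqrt2\eta$. If $\Pi_0$ projects onto the range of $A_0$, the second is $\Pi_0(A-A_1-A_2)(I-\Pi)$, whose Frobenius norm is at most $3\eta$.
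\end{proof}

\subsection{Leveraging the Tree Structure}
Fix $\ell<L$. For $S\subset V_\ell$ put $u_S=\prod_{v\in S}u_v$. These products are orthonormal. Define
\[F_S=\E[f^\star u_S],\qquad\bar f_\ell=\sum_SF_Su_S,\qquad I_v=\sum_{S\ni v}F_S^2,\qquad I_{vv'}=\sum_{S\ni v,v'}F_S^2.\]
For $v,v'\in V_\ell$, let $j$ be the lowest level above $\ell$ at which they have a common ancestor, with $j=L$ if there is none. Put $s_{vv'}=\sqrt{m_j}/m_\ell$. Each value of $j$ occurs for $O(m_\ell/m_j)$ nodes $v'$, so
\begin{equation}\label{eq:s}s_{vv'}^2\le\frac1{m_\ell b_\ell},\qquad\sum_{v'}s_{vv'}^2\lesssim\frac1{m_\ell}.\end{equation}
Let $\mu$ and $H$ be the expected gradient and Hessian of $f^\star$ as a function of $(h_\pi)_{\pi\in V_{\ell+1}}$.

\begin{lemma}[Multilinear expansion]\label{lem:expand}
Let $v\ne v'$ in $V_\ell$ have parents $\pi,\pi'$, possibly equal.
\begin{enumerate}[label=\rm(\alph*),noitemsep]
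\item $\|f^\star-\bar f_\ell\|_2^2\lesssim1/b_\ell$.
\item $I_v\lesssim1/m_\ell$ and $I_{vv'}\lesssim s_{vv'}^2$.
\item $F_v=\alpha_v\mu_\pi+O((m_\ell b_\ell)^{-1/2})$ and $F_{vv'}=\alpha_v\alpha_{v'}H_{\pi\pi'}+O(b_\ell^{-1/2}s_{vv'})$.
\item $|\mu_\pi|\asymp m_{\ell+1}^{-1/2}$. If $\ell\le L-2$, then $|H_{\pi\pi}|\asymp m_{\ell+1}^{-1/2}$, and $H_{\pi\pi'}=o(m_{\ell+1}^{-1/2})$ for $\pi\ne\pi'$. If $\ell=L-1$, then $[\mu\ H]=[\mu^\star\ H^\star]+o(1)$.
\end{enumerate}
Moreover, $\mathbf h_L$ converges in law to $N(0,I_r)$.
\end{lemma}
\begin{proof}
View $f^\star$ as a function of $(u_v)_{v\in V_\ell}$, with partial derivatives $\partial_v$. Let $v=v_\ell,v_{\ell+1},\dots,v_L$ be the path above $v$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_vf^\star=\prod_{j=\ell}^{L-1}\alpha_{v_j}\cdot\prod_{j=\ell+1}^{L-1}P'_{v_j}(h_{v_j})\cdot(\nabla g^\star(\mathbf h_L))_{v_L}.
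\end{equation}
The first product has order $m_\ell^{-1/2}$. Applying $\partial_{v'}$ gives one term for each common ancestor at a level $j<L$, and one term from $g^\star$, which we assign to $j=L$. The term of level $j$ gains a scalar factor of order $\sqrt{m_j/m_\ell}$. A third derivative gains a further factor $O(b_\ell^{-1/2})$. Thus, in every fixed $L^s$,
\begin{equation}\label{eq:der}
\partial_vf^\star=O(m_\ell^{-1/2}),\qquad\partial_v\partial_{v'}f^\star=O(s_{vv'}),\qquad\partial_v^2\partial_{v'}f^\star=O(b_\ell^{-1/2}s_{vv'}),
\end{equation}
also for $v=v'$. These bounds persist when $u_v,u_{v'}$ are multiplied by numbers in $[0,1]$, because all ancestors keep bounded moments.

(a) Let $\Pi_v$ be the orthogonal projection onto functions that are affine in $u_v$. By Taylor's formula at $u_v=0$, $\|(I-\Pi_v)f^\star\|_2\lesssim s_{vv}$. The $\Pi_v$ commute and their product maps $f^\star$ to $\bar f_\ell$. Hence $\|f^\star-\bar f_\ell\|_2^2\le\sum_v\|(I-\Pi_v)f^\star\|_2^2\lesssim1/b_\ell$.

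(b) Put $\Delta_v\phi=\phi-\phi|_{u_v=0}$. This operation leaves the coefficients with $S\ni v$ unchanged. So $I_v\le\|\Delta_vf^\star\|_2^2$ and $I_{vv'}\le\|\Delta_v\Delta_{v'}f^\star\|_2^2$. Now apply \eqref{eq:der}.

(c) We have $F_{vv'}=\E[u_vu_{v'}\Delta_v\Delta_{v'}f^\star]$. By \eqref{eq:der}, $\Delta_v\Delta_{v'}f^\star=u_vu_{v'}Y+O(b_\ell^{-1/2}s_{vv'})$ in $L^2$, where $Y$ is $\partial_v\partial_{v'}f^\star$ evaluated at $u_v=u_{v'}=0$. The variable $Y$ is independent of $(u_v,u_{v'})$. Up to the same error, its mean is $\E\partial_v\partial_{v'}f^\star=\alpha_v\alpha_{v'}H_{\pi\pi'}$. The same argument with one variable treats $F_v$.

(d) From each $h_{v_j}$, $j>\ell$, remove the summand that comes from $v_{j-1}$. This changes it by $o(1)$ in $L^2$. The resulting variables, together with the other coordinates of $\mathbf h_L$, depend on disjoint sets of leaves. Each satisfies Lyapunov's condition. So $(h_{v_{\ell+1}},\dots,h_{v_{L-1}},\mathbf h_L)$ tends in law to a standard Gaussian vector, along any sequence of targets and paths. Its moments are bounded, and the functions we average are equicontinuous on compact sets, with uniformly polynomial growth. The mean of the random factor in \eqref{eq:chain} is therefore $\mu^\star_{v_L}\prod_{j=\ell+1}^{L-1}c_{v_j,1}+o(1)$, which gives the claim on $\mu_\pi$. The case $\ell=L-1$ follows in the same way. For $\ell\le L-2$, the term of level $\ell+1$ contributes
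\[\prod_{j=\ell+1}^{L-1}\alpha_{v_j}\cdot\Big(\sqrt2\,c_{\pi,2}\,\mu^\star_{v_L}\prod_{j=\ell+2}^{L-1}c_{v_j,1}+o(1)\Big)\]
to $H_{\pi\pi}$, and this has order $m_{\ell+1}^{-1/2}$. All other terms of $H_{\pi\pi}$, and all terms of $H_{\pi\pi'}$ for $\pi\ne\pi'$, are $O(\sqrt{m_{\ell+2}}/m_{\ell+1})$.
\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Let $(u_v)$ and $(u'_v)$ be centered, unit-variance functions of a standard Gaussian vector $z$. Suppose that the $u_v$ depend on pairwise disjoint sets $B_v$ of coordinates, and the $u'_v$ on pairwise disjoint sets $B'_v$. For any coefficients $F_S$, with $I_v=\sum_{S\ni v}F_S^2$,
\[\Big\|\sum_SF_S(u_S-u'_S)\Big\|_2^2\le8\sum_vI_v\|u_v-u'_v\|_2^2.\]
\end{lemma}
\begin{proof}
Suppose first that the pairs $(u_v,u'_v)$ are independent across $v$. The differences $u_S-u'_S$ are then orthogonal. With $\varrho_v=\E u_vu'_v\in[-1,1]$, we have
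\[\|u_S-u'_S\|_2^2=2\Big(1-\prod_{v\in S}\varrho_v\Big)\le2\sum_{v\in S}(1-\varrho_v)=\sum_{v\in S}\|u_v-u'_v\|_2^2.\]
This gives the bound with constant one.

In general, let $\tilde u_v=\E[u_v\mid z_{B'_v}]$, which depends only on the coordinates in $B_v\cap B'_v$. It is within $\|u_v-u'_v\|_2$ of both $u_v$ and $u'_v$. Put $u''_v=\tilde u_v+\|u_v-\tilde u_v\|_2\,Z_v$, with new independent standard Gaussians $Z_v$. This variable is centered, has unit variance, and is within $\sqrt2\|u_v-u'_v\|_2$ of both. The first case applies to $(u,u'')$ and to $(u'',u')$, and the triangle inequality concludes.
\end{proof}

For $W\in\R^{m\times d}$ with orthonormal rows, let $f_W$ and $h_{v,W}$ be the target and its features with $W$ in place of $W^\star$. Put
\[\mathsf d(W,W')=\|f_W-f_{W'}\|_2+\sum_{\ell=2}^L\Big(\frac1{m_\ell}\sum_{v\in V_\ell}\|h_{v,W}-h_{v,W'}\|_2^2\Big)^{1/2}.\]
At the leaves, let $\bar f^J=\sum_{|S|\le J}F_Su_S$, viewed as a polynomial in $z$.

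\begin{lemma}[Moving the leaves]\label{lem:move}
For $\xi\in\R^m$ and $J\ge1$, $\|\langle\xi,\nabla\bar f^J\rangle\|_2^2\lesssim J\|\xi\|^2/m$. If $\eta=\|W-W'\|_F^2/m$, then $\mathsf d(W,W')^2\lesssim\eta^{1/3}+1/b_1$.
\end{lemma}
\begin{proof}
Since $\E P_i'(z_i)=c_{i,1}=0$, each non-zero partial derivative of $u_S$ is a product of centered functions of the $z_i$, $i\in S$. Different sets $S$ therefore contribute orthogonal terms. By Cauchy--Schwarz,
\[\|\langle\xi,\nabla\bar f^J\rangle\|_2^2\le kJ\sum_SF_S^2\sum_{i\in S}\xi_i^2=kJ\sum_iI_i\xi_i^2,\]
which is the first claim.

Let $C_j$, $j\le kJ$, be the Hermite coefficient tensors of $\bar f^J$, normalized by $\|\bar f^J\|_2^2=\sum_j\|C_j\|_F^2$. Those of $\bar f^J(Wx)$ are $(W^\top)^{\otimes j}C_j$. Put $\Delta=W-W'$ and replace $W$ by $W'$ in one tensor factor at a time. This gives
\[\|\bar f^J(Wx)-\bar f^J(W'x)\|_2^2\le\sum_jj^2\|(\Delta^\top\otimes I)C_j\|_F^2\le kJ\,\E\|\Delta^\top\nabla\bar f^J\|^2\lesssim J^2\eta.\]
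Also $\|\bar f_1-\bar f^J\|_2^2\le J^{-1}\sum_iI_i\lesssim1/J$. Take $J=\lceil\eta^{-1/3}\rceil$ and use Lemma~\ref{lem:expand}(a) to bound $\|f_W-f_{W'}\|_2^2$.

Each $h_v$ above the leaves is itself a target, with the identity as link, and we have used only parts (a) and (b) of Lemma~\ref{lem:expand}. So the same bound holds for $h_v$, with $\eta$ replaced by the mean squared row distance over the leaves below $v$. Average over $v$ and use the concavity of $\eta^{1/3}$.
\end{proof}

\subsection{Feature Learning by the First Layer}

\paragraph{Stage 1 ---} Let $M_W=\E[f_W\cH_2]$. Its range lies in the row space of $W$. At the leaves, $u_S$ has no Hermite component of degree below $2|S|$. By Lemma~\ref{lem:expand}, $M_W$ is therefore within $O(b_1^{-1/2})$ of $W^\top\diag(\sqrt2c_{i,2}F_i)W$ in Frobenius norm, and $|F_i|\asymp m^{-1/2}$. So every orthogonal projection $\Pi'$ satisfies
\begin{equation}\label{eq:second}
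m^{-1/2}\|W(I-\Pi')\|_F\lesssim\|M_W(I-\Pi')\|_F+b_1^{-1/2}.
\end{equation}
Let $\hat M=\hat\E[y\cH_2]$. Since $M_{W^\star}$ has rank at most $m$, Lemma~\ref{lem:alt} gives $\|M_{W^\star}(I-Q^\top Q)\|_F\le3\sqrt m\,\|\hat M-M_{W^\star}\|$. This is negligible by Lemma~\ref{lem:sample} with $D=d$ and $R=m$. By \eqref{eq:second}, $\|W^\star(I-Q^\top Q)\|_F^2/m$ is negligible. As $\hat W^\top\hat W=Q^\top Q$, the first claim of (i) follows.

Let $O_1$ be the polar factor of $W^\star Q^\top$, and let $t_i\le1$ be the singular values of the latter. Then
\[\|W^\star-O_1Q\|_F^2=2\sum_i(1-t_i)\le2\sum_i(1-t_i^2)=2\|W^\star(I-Q^\top Q)\|_F^2.\]
The law of $\hat W$ does not depend on the basis chosen for the row space of $Q$, so we may replace $Q$ by $O_1Q$. Then $\|W^\star-Q\|_F^2/m$ is negligible, and so is $\mathsf d(W^\star,Q)$ by Lemma~\ref{lem:move}.

\paragraph{Stage 2 ---} We partition the leaves into \emph{cells} and define an exceptional set $\mathcal B$. In case (N), the cells are singletons and $\mathcal B=\emptyset$. In case (Q), take a grid of mesh $1/\log d$ on the real line. A cell consists of the leaves that have a given parent and whose weights $a_i$ lie in a given grid interval. The set $\mathcal B$ consists of the leaves with $a_i$ within $\log^{-4}d$ of a grid point. By averaging over shifts, we can choose the grid so that $|\mathcal B|\le2m\log^{-3}d$.

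\begin{lemma}\label{lem:gate}
Let $A=\hat\E[y\Phi]$, a linear map from $\mathcal G$ to $\R^{m\times m}$. There are $\rho_i\in\mathcal G$ with $\|\rho_i\|\lesssim m^{-1/2}$ for which the following hold.
\begin{enumerate}[label=\rm(\alph*),noitemsep]
\item With $\mathcal D\gamma=\diag(\langle\rho_i,\gamma\rangle)$, the norm $\|A\Pi-\mathcal D\|_F$ is negligible.
\item If $i\notin\mathcal B$ and $i'$ lies in another cell, then $m\|\rho_i-\rho_{i'}\|^2\gtrsim\log^{-8}d$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the choice of $\kappa$, $n\gtrsim R\,m^{\max(2,q-2)}d^\delta$. So $\sqrt R\,\|A-\E A\|$ is negligible by Lemma~\ref{lem:sample}. The norm $\|f^\star-\bar f_1(\tilde x)\|_2$ is negligible. By Bessel's inequality, $\E A$ is therefore at negligible Frobenius distance from the map
\[\gamma\mapsto\gamma_0\,\E\nabla^2\bar f^q+(\E\nabla^q\bar f^q)(\gamma_1,\cdot,\cdot).\]
Split the output of this map into its diagonal part $\mathcal D\gamma$ and its off-diagonal part $\mathcal N\gamma$. Write $D_i=\partial/\partial z_i$. Then $\rho_i=(\E D_i^2\bar f^q,\ \E\nabla^{q-2}D_i^2\bar f^q)$. Bessel's inequality and Lemma~\ref{lem:move} give $\|\rho_i\|\lesssim\|D_i\bar f^q\|_2\lesssim m^{-1/2}$.

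For $i\ne i'$ in $S$, the function $D_iD_{i'}u_S$ is a product of centered functions indexed by $S$. So different sets $S$ again contribute orthogonal terms, and every matrix $B$ satisfies
\[\|\mathcal N^\top B\|^2\lesssim\Big\|\sum_{i\ne i'}B_{ii'}D_iD_{i'}\bar f^q\Big\|_2^2\lesssim\sum_{i\ne i'}B_{ii'}^2I_{ii'}\lesssim\frac{\|B\|_F^2}{mb_1}.\]
Hence $\sqrt R\,\|\mathcal N\|$ is negligible.

\emph{Case (N).} The rank of $\mathcal D$ is at most $m$, so (a) follows from Lemma~\ref{lem:alt}. The coordinate of $\rho_i$ along $e_i^{\otimes(q-2)}$ is $\sqrt{q!}\,c_{i,q}F_i$, which has order $m^{-1/2}$. The same coordinate of $\rho_{i'}$ is $O(|F_{ii'}|)=o(m^{-1/2})$. This gives (b).

\emph{Case (Q).} Here $\rho_i=(\sqrt2F_i,\ 2\sum_{i'\ne i}F_{ii'}e_{i'}^{\otimes2})$. Let $\pi(i)$ be the parent of $i$. By Lemma~\ref{lem:expand}(c) and \eqref{eq:s}, $\rho_i$ is within $O((mb_1)^{-1/2})$ of $\alpha_i\zeta_{\pi(i)}$, where
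\[\zeta_\pi=\Big(\sqrt2\mu_\pi,\ 2\sum_{i'}\alpha_{i'}H_{\pi\,\pi(i')}\,e_{i'}^{\otimes2}\Big).\]
Redefine $\rho_i=\alpha_i\zeta_{\pi(i)}$. This changes $\mathcal D$ by $O(b_1^{-1/2})$ in Frobenius norm and makes its rank at most $m_2$. Lemma~\ref{lem:alt} gives (a).

The $\zeta_\pi$ have the same Gram matrix as the rows of $[\sqrt2\mu\ \ 2H]$. If $i,i'$ have the same parent, the first coordinate gives $\|\rho_i-\rho_{i'}\|\gtrsim|a_i-a_{i'}|/\sqrt m$, and $|a_i-a_{i'}|\ge\log^{-4}d$ in the situation of (b). If their parents $\pi,\pi'$ differ, then $\|\rho_i-\rho_{i'}\|\gtrsim m^{-1/2}$ by Lemma~\ref{lem:expand}(d). Indeed, for $L\ge3$ this norm is at least $2|\alpha_iH_{\pi\pi}-\alpha_{i'}H_{\pi'\pi}|$, and for $L=2$ the smallest singular value of $[\mu\ H]$ is bounded below.
\end{proof}

\paragraph{Stage 3 ---} For $w\in\R^m$, let $\off(w)$ be the distance from $w$ to the set of vectors supported on a single cell. This function is homogeneous and $1$-Lipschitz. We condition on a batch and a projection $\Pi$ with $\|A\Pi-\mathcal D\|_F\le d^{-c}$.

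\begin{lemma}[Specialization]\label{lem:spec}
A trained neuron $w$ satisfies $\E ww^\top=I/m$ and $\E\,\off(w)^2\lesssim\log^{-3}d$.
\end{lemma}
\begin{proof}
Put $\Gamma_\pm(t)=(1\pm t)/\sqrt{2+2t^2}$. Then $\Gamma_+^2+\Gamma_-^2=1$ and $(\Gamma_+')^2+(\Gamma_-')^2=(1+t^2)^{-2}\le1$. For symmetric $M,M'$, expanding in their two eigenbases gives
\begin{equation}\label{eq:HS}\sum_\pm\|\Gamma_\pm(M)-\Gamma_\pm(M')\|_F^2\le\|M-M'\|_F^2.\end{equation}
Step $t$ uses $M_t=\sqrt m\,A\Pi\xi_t$. Let $M_t^0=\sqrt m\,\mathcal D\xi_t$, so that $\E\|M_t-M_t^0\|_F^2\le md^{-2c}$. For $s\in\{\pm\}^T$ put $\Gamma_s=\Gamma_{s_T}(M_T)\cdots\Gamma_{s_1}(M_1)$, and define $\Gamma_s^0$ likewise from the $M_t^0$. Given the gates and the initial vector $w_0$, the output is $\Gamma_sw_0/\|\Gamma_sw_0\|$ with probability $\|\Gamma_sw_0\|^2$. Since $\sum_s\Gamma_s\Gamma_s^\top=I$, we get $\E ww^\top=I/m$.

For any matrix $Y$ and symmetric $M$, both $\sum_\pm\|\Gamma_\pm(M)Y\|_F^2$ and $\sum_\pm\|Y\Gamma_\pm(M)\|_F^2$ equal $\|Y\|_F^2$. Replacing one factor at a time and using \eqref{eq:HS}, we obtain
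\[\Big(\sum_s\|\Gamma_s-\Gamma^0_s\|_F^2\Big)^{1/2}\le\sum_{t\le T}\|M_t-M_t^0\|_F.\]
As $w_0$ is isotropic and independent of the gates,
\begin{equation}\label{eq:off}
\E\,\off(w)^2=\E\sum_s\off(\Gamma_sw_0)^2\le2T^2d^{-2c}+2\,\E\sum_s\off(\Gamma_s^0w_0)^2.
\end{equation}

The matrix $\Gamma_s^0$ is diagonal. Call its entries $\chi_{s,i}$, so that $\sum_s\chi_{s,i}^2=1$. Let $i_s$ maximize $|\chi_{s,i}|$, and bound $\off(\Gamma_s^0w_0)$ by the norm outside the cell of $i_s$. Since $\chi_{s,i}^2\le|\chi_{s,i}\chi_{s,i_s}|$, the last expectation in \eqref{eq:off} is at most
\[\frac{|\mathcal B|}m+\frac1m\sum_{(i,i')}\E\sum_s|\chi_{s,i}\chi_{s,i'}|,\]
where the outer sum runs over the pairs of Lemma~\ref{lem:gate}(b). By independence of the gates, each term equals $(\E\sum_\pm|\Gamma_\pm(Y)\Gamma_\pm(Y')|)^T$, where $Y=\sqrt m\langle\rho_i,\xi\rangle$ and $Y'=\sqrt m\langle\rho_{i'},\xi\rangle$.

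The sum over $\pm$ never exceeds one. If $|Y|,|Y'|\le1$, it equals $\cos(\arctan Y-\arctan Y')\le1-c'(Y-Y')^2$. Since $\sqrt m\|\rho_i\|$ and $\sqrt m\|\rho_{i'}\|$ are bounded, this case occurs whenever the projection of $\xi$ on a plane containing $\rho_i$ and $\rho_{i'}$ lies in a fixed small disc. By rotation invariance on that disc, the expectation is at most $1-c''m\|\rho_i-\rho_{i'}\|^2$. Each term is therefore at most $\exp(-\Omega(\log^2d))$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:first}
Up to a signed permutation of the neurons, $\mathsf d(\hat W,W^\star)=o(1)$. In case {\rm(N)}, also $\|\hat W-W^\star\|_F^2=o(m)$.
\end{proposition}
\begin{proof}
The $N=m\lceil\log^2d\rceil$ trained neurons are independent isotropic unit vectors. By the matrix Chernoff inequality \cite[Theorem~1.1]{Tr12}, their empirical second moment is at least $I/(2m)$, except with probability $me^{-N/(8m)}$. On this event, their mean squared distance to any subspace of dimension $j$ is at least $(m-j)/(2m)$. The selection rule thus gives $\det(X)^2\ge m!/(2m)^m\ge(2e)^{-m}$. Since $\sum_i\sigma_i(X)^2=m$ and $\log t\le t$, it follows that
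\begin{equation}\label{eq:sv}\#\{i:\sigma_i(X)\le\tau\}\le\frac{2m}{\log(1/\tau)}\qquad\text{for all }\tau\in(0,1).\end{equation}

Project each row of $X$ onto its nearest cell, assign the row to that cell, and call the resulting matrix $X^0$. Summing Lemma~\ref{lem:spec} over all $N$ neurons gives $\|X-X^0\|_F^2=o(m)$. Let $p_0=m-\operatorname{rank}X^0$. The $p_0$ smallest squared singular values of $X$ sum to at most $\|X-X^0\|_F^2$. By \eqref{eq:sv}, $p_0\le2m/\log(1/\tau)+o(m)/\tau^2$ for each $\tau$, so $p_0=o(m)$.

A cell may have received more rows than it has leaves, but the total excess is at most $p_0$. Replace the excess rows by zero and reassign them to the cells that have too few rows. After a permutation of the neurons, we obtain a block-diagonal matrix $X^1$, with one square block per cell, such that $\|X-X^1\|_F^2=o(m)$. Let $U^1$ be its blockwise polar factor, which maximizes $\langle X^1,\cdot\rangle$ over orthogonal matrices. Writing $X=U\Sigma$ with $\Sigma\succeq0$, we have
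\[\tfrac12\|(U-U^1)\Sigma^{1/2}\|_F^2=\langle X,U-U^1\rangle\le\langle X-X^1,U-U^1\rangle=o(m).\]
By \eqref{eq:sv}, $\|U-U^1\|_F^2\le8m/\log(1/\tau)+o(m)/\tau$ for each $\tau$. So $\|\hat W-U^1Q\|_F^2=o(m)$, and Lemma~\ref{lem:move} gives $\mathsf d(\hat W,U^1Q)=o(1)$.

In case (N), $U^1$ is a diagonal matrix of signs. After flipping these signs, $\|\hat W-Q\|_F^2=o(m)$, and both claims follow from Stage~1 and Lemma~\ref{lem:move}.

In case (Q), it remains to show that $\mathsf d(U^1Q,Q)=o(1)$. For $\pi\in V_2$, the feature $h_{\pi,Q}$ is a centered quadratic form in $\tilde x$ with matrix $\diag(\alpha_i)_{i\in\ch(\pi)}/\sqrt2$. This matrix is within $1/\log d$ in Frobenius norm of one that is scalar on each cell, and the latter commutes with $U^1$. Hence $\|h_{\pi,U^1Q}-h_{\pi,Q}\|_2\lesssim1/\log d$. If $L=2$, we conclude by H\"older's inequality and the bound on $\nabla g^\star$. If $L\ge3$, we apply Lemma~\ref{lem:expand}(a,b), \eqref{eq:lip} and Lemma~\ref{lem:replace} at level $2$, both to the target and to every feature above level $2$.
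\end{proof}
This completes the proof of part (i).

\subsection{Feature Learning by the Deeper Layers}
From now on, $h_v$ and $u_v$ denote the features of $f_{\hat W}$. They are functions of the standard Gaussian vector $\hat z=\hat Wx$. By Proposition~\ref{prop:first}, it suffices to prove (ii) and (iii) for these features.

By construction, the pre-activations of each layer $\ell<L$ are centered, unit-variance polynomials of bounded degree in disjoint sets of coordinates of $\hat z$. In particular their laws have no atoms, so the channels are well defined and orthonormal. We show by induction that, after matching labels and signs,
\begin{equation}\label{eq:IH}\frac1{m_\ell}\sum_{v\in V_\ell}\|\hat h_v-h_v\|_2^2=o(1).\end{equation}
For $\ell=1$ the left side is zero. Assume \eqref{eq:IH} at a level $\ell<L$.

\paragraph{The label in terms of the learned layer ---} Let $u'_v$ be $P_v(\hat h_v)$, centered and scaled to unit variance. Then $u'_v=\langle c'_v,\psi_v\rangle$ for a unit vector $c'_v\in\R^k$, and $\|u'_v-u_v\|_2\lesssim\|\hat h_v-h_v\|_2$ by \eqref{eq:lip}. For all but $o(m_\ell)$ nodes, the first $2k$ moments of $\hat h_v$ are within $o(1)$ of the Gaussian moments. For these nodes, the coefficients of the orthonormal polynomials converge to those of the $\He_j$. Hence
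\begin{equation}\label{eq:c2}|c'_{v,2}|\ge1/(2K)\qquad\text{for all but $o(m_\ell)$ nodes }v.\end{equation}
For $\pi\in V_{\ell+1}$, let $E_\pi\in\R^{km_\ell}$ have block $\alpha_vc'_v$ at each $v\in\ch(\pi)$ and zero blocks elsewhere. These vectors are orthonormal. Let $E$ be the matrix with rows $E_\pi$. Lemma~\ref{lem:replace}, together with Lemma~\ref{lem:expand}(a,b) and Proposition~\ref{prop:first}, gives
\begin{equation}\label{eq:rep}
\Big\|f^\star-\sum_SF_Su'_S\Big\|_2=o(1),\qquad\frac1{m_{\ell+1}}\sum_\pi\|\langle E_\pi,\psi\rangle-h_\pi\|_2^2=o(1).
\end{equation}
The channels $\psi_{v,j}$ and the products $\psi_{v,j}\psi_{v',j'}$, over unordered pairs $v\ne v'$, form an orthonormal system. By Bessel's inequality and \eqref{eq:rep}, their correlations with $y$ and with $\sum_SF_Su'_S$ differ by $o(1)$ in Euclidean norm. The empirical correlations have total variance $O(m_\ell^2/n)=o(1)$, because $n\gtrsim dm$. Therefore
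\begin{equation}\label{eq:emp}
\sum_v\big\|\hat\E[y\psi_v]-F_vc'_v\big\|^2+\sum_{v\ne v'}\big\|\hat\E[y\psi_v\psi_{v'}^\top]-F_{vv'}\,c'_v(c'_{v'})^\top\big\|_F^2=o(1).
\end{equation}

\paragraph{Stage 4: the gradient step ---} Let $\ell\le L-2$. The map $\mathsf S$ is $1$-Lipschitz. By \eqref{eq:emp}, we may replace each $\theta^v_{v'}$ by $\mathsf S(F_{vv'}c'_{v,2}c'_{v'})$, at a total squared error $o(1)$.

If $v,v'$ are not siblings, then $|F_{vv'}|\lesssim\sqrt{m_{\ell+2}}/m_\ell=o(\tau_\ell)$, so this block vanishes. If they are siblings, $\mathsf S$ moves the block by at most $\tau_\ell$. These moves have total squared size at most $m_\ell b_\ell\tau_\ell^2=\log^{-2}d$. Now use Lemma~\ref{lem:expand}(c) and \eqref{eq:s}, and restore the deleted block $v'=v$ at a total squared cost $O(1/b_\ell)$. With $\pi(v)$ the parent of $v$, we obtain
\[\sum_v\|\theta^v-\lambda_vE_{\pi(v)}\|^2=o(1),\qquad\lambda_v=\alpha_v\,c'_{v,2}\,H_{\pi(v)\pi(v)}.\]
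By \eqref{eq:c2} and Lemma~\ref{lem:expand}(d), $|\lambda_v|\gtrsim m_\ell^{-1/2}$ for all but $o(m_\ell)$ nodes. By Markov's inequality, there is a deterministic sequence $\nu\to0$, which we take with $\nu\ge1/b_\ell$, for which the following holds with probability $1-o(1)$. All but $\nu m_\ell$ candidates are \emph{good}, meaning that $\theta^v\ne0$ and $\theta^v/\|\theta^v\|$ is within $\nu$ of $\pm E_{\pi(v)}$.

\paragraph{Stage 4: pruning ---} Write $m'=m_{\ell+1}$, and consider the first $N_0=\lceil m'/\sqrt\nu\,\rceil\le m_\ell$ candidates in the random order. The expected number of bad candidates among them is at most $\nu N_0=o(m')$. The expected number of parents with no child among them is at most $m'e^{-N_0/m'}=o(m')$. So both numbers are $o(m')$, and all but $o(m')$ parents have a good child among these candidates.

Two good candidates with the same parent are never both kept. Two good candidates with different parents never exclude each other. A bad candidate can exclude good children of at most one parent, because a unit vector cannot have inner products above $0.8$ in absolute value with two orthonormal vectors.

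If the scan stops within $N_0$ candidates, it has kept $m'$ rows, of which $o(m')$ are bad. Otherwise, by that point it has kept a good child of all but $o(m')$ parents. In both cases the matrix $Y$ of kept rows satisfies $\|Y-E\|_F^2=o(m')$, after matching labels and signs.

The assignment step returns a matrix nearest to $Y$ among those whose rows are supported on disjoint groups of $b_\ell$ blocks. Since $E$ is such a matrix, the distance to $E$ at most doubles. Normalizing the rows at most doubles it again. The final weights $\Theta$ therefore satisfy $\|\Theta-E\|_F^2=o(m')$. The channels are orthonormal, so $\sum_\pi\|\hat h_\pi-\langle E_\pi,\psi\rangle\|_2^2=\|\Theta-E\|_F^2$. With \eqref{eq:rep}, this proves \eqref{eq:IH} at level $\ell+1$, and hence part (ii).

\paragraph{Stage 5 ---} Let $\ell=L-1$ and $A'=\hat\E[y\Phi']$. By \eqref{eq:emp}, \eqref{eq:s} and Lemma~\ref{lem:expand}(c,d),
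\[\|A'-A_0\|_F=o(1),\qquad A_0=\begin{pmatrix}1&0\\0&E^\top\end{pmatrix}[\mu^\star\ H^\star]^\top E.\]
Here the omitted diagonal blocks have total squared norm $O(1/m_\ell)$. The matrix $A_0$ has rank $r$, has the same row space as $E$, and satisfies $\sigma_r(A_0)\ge1/K$. For $\Theta=\Alt(\Phi',r)$, Lemma~\ref{lem:alt} gives $\|A_0(I-\Theta^\top\Theta)\|=o(1)$, and so $\|E(I-\Theta^\top\Theta)\|=o(1)$. As in Stage~1, it follows that $\|\Theta-OE\|_F=o(1)$ for an orthogonal $O$. Together with \eqref{eq:rep}, this is part (iii).

\subsection{Fitting the Target}
It suffices to argue along subsequences. By the Arzel\`a--Ascoli theorem, we may assume that $g^\star$ converges locally uniformly to a function $g$, with a common polynomial bound. Fix $\eta>0$. Finite ReLU networks with one hidden layer are dense in $L^2(N(0,I_r))$, so one of them, $g_\eta$, is within $\eta$ of $g$. Since $\mathbf h_L$ is asymptotically Gaussian with bounded moments, $\|g_\eta(\mathbf h_L)-f^\star\|_2\le\eta+o(1)$.

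The sampled weights, rotated by $O^\top$, are still independent standard Gaussians. Since $p\to\infty$, each of the finitely many units of $g_\eta$ has a sampled unit whose parameters are within $o(1)$ of its own. ReLU is Lipschitz, so by part (iii) some readout of bounded norm has error at most $\eta+o(1)$.

For a convex objective on a ball of radius $p$, averaged projected SGD with $n$ steps of size $n^{-1/2}$ has expected excess risk $O((p^2+G^2)/\sqrt n)$, where $G^2$ bounds the second moment of the stochastic gradient \cite[Section~2.2]{NJLS}. With probability $1-o(1)$, all sampled parameters are at most $p$ in absolute value, and then $G=p^{O(1)}$. Hence $\|\hat f-f^\star\|_2^2\le\eta^2+o(1)$. As $\eta$ is arbitrary, part (iv) follows. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:fano}}
Fix a function $\hat f$, and suppose that $f_W$ and $f_{W'}$ are both within $\sqrt c$ of it. Bessel's inequality gives $\|M_W-M_{W'}\|_F\le3\sqrt c$. Apply \eqref{eq:second} with $\Pi'=W'^\top W'$, for which $M_{W'}(I-\Pi')=0$. For small $c$ and large $d$, we get $\|WW'^\top\|_F^2\ge m/2$.

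For fixed $W'$, the map $W\mapsto\|WW'^\top\|_F$ is $1$-Lipschitz, and its mean for uniform $W$ is at most $m/\sqrt d=o(\sqrt m)$. A $1$-Lipschitz function of a Haar matrix in $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-\Omega(dt^2)}$ \cite[Theorem~5.17]{Mec}. So any fixed $\hat f$ succeeds on a set of $W$ of measure $e^{-\Omega(dm)}$.

Compare the joint law of $W^\star$ and the $n$ samples with the law in which the labels are pure noise. Their Kullback--Leibler divergence is $n\|f^\star\|_2^2/(2\sigma^2)=O(n)$. Under the second law, $\hat f$ is independent of $W^\star$ and succeeds with probability $e^{-\Omega(dm)}$. Under the first, it succeeds with probability at least $1/2$. By the data-processing inequality, the divergence is at least $\Omega(dm)-\log2$. Hence $n\gtrsim dm$. \qed

\subsection{Proof of Proposition~\ref{prop:csq}}
Choose a bounded even function $\phi$, supported in $[-1,1]$, with $\E\phi=0$ and $\E[\phi\He_2]>0$. Since $\He_2<0$ on $(-1,1)$, we have $\E[\phi^2\He_2]<0$. Polynomials are dense in $L^2((1+t^2)e^{-t^2/2}dt)$, so some centered even polynomial satisfies the same two strict inequalities. Along the segment from this polynomial to $\He_2$, the coefficient of $\He_2$ stays positive, while $\E[P^2\He_2]$ changes sign. After scaling, we obtain an even polynomial $P$ with
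\[\E P=0,\qquad\E P^2=1,\qquad\E[P\He_2]>0,\qquad\E[P^2\He_2]=0.\]
It is not a multiple of $\He_2$, so it falls under (N). With $P$ at the leaves, each $\pi\in V_2$ satisfies
\[h_\pi^2-1=\frac1{b_1}\sum_{i\in\ch(\pi)}\big(P(z_i)^2-1\big)+\frac1{b_1}\sum_{i\ne i'\in\ch(\pi)}P(z_i)P(z_{i'}).\]
So $f_W$ has unit norm and no Hermite component of degree below four. Expanding in Hermite tensors gives $|\langle f_W,f_{W'}\rangle|\le\|WW'^\top\|^4$.

The rest is the standard correlation argument, as in \cite{DLS}. For independent uniform $W,W'$, a union bound over nets of the unit sphere of $\R^m$ gives $\|WW'^\top\|\lesssim\sqrt{m/d}$, except with probability $e^{-4m}$. So there are $\lfloor e^m\rfloor$ targets whose pairwise correlations are at most $\eta=C'(m/d)^2$ in absolute value.

Let $\tau=\sqrt{2\eta}$. Suppose that a function $\phi$ with $\|\phi\|_2\le1$ has $|\langle\phi,f_W\rangle|>\tau$ for $N$ of these targets. Summing them with the appropriate signs gives $N^2\tau^2\le N+N^2\eta$, so $N\le1/\eta$. Answering zero to each of $d^{O(1)}$ queries is therefore valid for all but $d^{O(1)}$ of the targets. If the resulting output satisfies $\|\hat f-f_W\|_2^2\le1/2$, then $\langle\hat f/\|\hat f\|_2,f_W\rangle\ge1/\sqrt2>\tau$, and this holds for at most $1/\eta$ targets. For each value of its random seed, the algorithm thus fails on a fraction $1-o(1)$ of the family. Averaging over the seed completes the proof. \qed

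\end{document}
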